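# What Does the Dynamic Strategy for Transfer Quantities Optimize? A Hidden Potential and a Logarithmic Law of Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal number of samples to transfer from each source task depends on the unknown target parameter. The OTQMS algorithm of Zhang et al. therefore substitutes the model being trained for that parameter and recomputes the quantities in every epoch. We determine what this feedback loop optimizes and how much negative transfer it can cause. In the Gaussian location model, for any number of sources, the loop descends an explicit potential and converges. The potential rewards the logarithm of the training set size, whereas the K-L risk involves its reciprocal. Let $M$ be the total sample size divided by the target sample size, and let $T$ be the training time. In the high-dimensional limit, the worst-case risk is
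$$\log\min\{M,\;T\log T\}+O(1)$$
times the risk of not transferring. A logarithmic law also holds when source weights are updated in place of quantities. Finally, substituting the midpoint of the current model and the target-only model keeps the ratio below $1+7\sqrt{K/d}$ throughout training, for $K$ sources in dimension $d$.

## 1 Introduction

Adding source samples to a target training set lowers variance and introduces bias. Zhang et al. [1] computed the resulting K-L risk and minimized it over the transfer quantities. Their minimizer depends on the target parameter, which scarce target data estimate poorly. Their algorithm, OTQMS, therefore uses a *dynamic strategy*: it computes the quantities from the current model, trains on the resulting data, and repeats. Their later algorithm UOWQ [2] treats source weights in the same way.

The risk formulas in these works concern quantities and weights fixed in advance. Inside the loop, however, a model trained on a source moves toward that source, which then appears closer to the target. This raises the question: *what does the dynamic strategy optimize, and how far can it carry the model from the target?*

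Our contributions are as follows.

a) We find an exact potential for the dynamic strategy and prove convergence for all source configurations and all step sizes in $(0,1]$.

b) We determine the worst-case ratio to the target-only risk up to an additive constant, jointly in the amount of source data and the training time. For dynamic weights, we determine the leading term in the amount of data.

c) We give a one-line modification that removes this negative transfer in high dimension and still pools large, similar sources completely.

**Table 1: Risk relative to target-only training, as $d\to\infty$.**

| Substitute for the target parameter | One very large source identical to the target | Worst case over all sources |
|---|---|---|
| Target-only model (static) | $1/4$ | at most $1$ |
| Current model (dynamic) | $0$ | $\log\min\{M,T\log T\}+O(1)$ |
| Midpoint of the two | $0$ | at most $1$ |

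## 2 Related Work

Two lines of work are closest. The first chooses transfer quantities or weights by minimizing a risk formula [1, 2]. To our knowledge, the limit and the risk of its adaptive algorithms have not been determined. The second iterates plug-in formulas in ridge regression [3, 4, 5], where feedback is known to cause collapse onto a single shrinkage point. With several sources, the model can also move from one source to the next, and this produces the logarithmic law. Appendix A gives further comparisons.

## 3 Problem Formulation

Task $i\in\{0,\dots,K\}$ has $N_i$ independent samples from $\mathcal N(\theta_i,J^{-1})$ on $\mathbb R^d$, with sample mean $\hat\theta_i$. Task $0$ is the target, and the Fisher information $J$ is known. This is the Gaussian limit of the local regime studied in [1]. Put
$$\rho_i=N_i/N_0,\qquad M=1+\sum_{i\ge1}\rho_i,\qquad a\cdot b=N_0\,a^TJb/d .$$
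All norms refer to this inner product. The expected K-L divergence of an estimator $\hat\theta$, divided by its target-only value $d/(2N_0)$, is the **risk ratio** $\mathbb E\|\hat\theta-\theta_0\|^2$. Negative transfer means a ratio above one.

We place the origin at $\hat\theta_0$ and write
$$y_i=\hat\theta_i-\hat\theta_0=\varepsilon+\mu_i+\zeta_i,\qquad \varepsilon=\theta_0-\hat\theta_0,\quad \mu_i=\theta_i-\theta_0,\quad \zeta_i=\hat\theta_i-\theta_i .$$

Real-valued transfer quantities $n_i\in[0,N_i]$ give source shares $w_i=n_i/(N_0+\sum_jn_j)$ and a target share $v=1-\sum_iw_i$. The constraints become $0\le w_i\le\rho_iv$. Averaged over random subsampling, the pooled estimate is $p=\sum_iw_iy_i$. The feasible pairs $(p,v)$ form a polytope $\mathcal C$, on which $v\ge1/M$.

For fixed quantities, the risk ratio given by [1, Theorem 7] is $v+\|\sum_iw_i\mu_i\|^2$. Substituting $\hat\theta_i$ for $\theta_i$ and a model $\hat\theta_0+u$ for $\theta_0$ gives the criterion
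$$F_u(p,v)=v+\|p-(1-v)u\|^2 .$$

**Lemma 1** (proved in Appendix B.1). *$F_u$ has a unique minimizer $S(u)=(p(u),v(u))$ on $\mathcal C$. The map $S$ is continuous, and $\|p(u')-p(u)\|\le(5+10\|u\|)\|u'-u\|$.*

The **dynamic strategy** with step size $\eta\in(0,1]$ starts from the target-only model and iterates
$$(u_0,\nu_0)=(0,1),\qquad (u_{k+1},\nu_{k+1})=(1-\eta)(u_k,\nu_k)+\eta\,S(u_k). \tag{1}$$
The update of $u_k$ is a natural-gradient step on the pooled loss, averaged over resampling. It is an ordinary gradient step when $J=I$ and a complete refit when $\eta=1$. The variable $\nu_k$ records the target's share in the current model, and $(u_k,\nu_k)\in\mathcal C$ by convexity.

The training time is $T=k\eta$, and the risk ratio is $R_k=\mathbb E\|u_k-\varepsilon\|^2$. For small steps, actual resampling follows (1).

**Proposition 2** (proved in Appendix B.1). *Let $\tilde u_k$ be the iterates obtained by drawing a fresh uniform subsample of size $\lfloor n_i\rfloor$ from each source at every step. Fix $d,K,T$, the $\rho_i$, and the inner products of the $\mu_i$. As $\eta\to0$ and $N_0\to\infty$, we have $\max_{k\le T/\eta}\|\tilde u_k-u_k\|\to0$ in probability.*

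In high dimension, the risk is given by a deterministic recursion. The **limit geometry** is the configuration in which $\|\varepsilon\|=1$ and $\|\zeta_i\|^2=1/\rho_i$, with these $K+1$ vectors orthogonal to each other and to all the $\mu_j$.

**Lemma 3** (proved in Appendix B.1). *Fix $K,k,\eta$, the $\rho_i$, and the inner products of the $\mu_i$. As $d\to\infty$, $R_k$ converges to*
$$R_k^\infty=\|u_k-\varepsilon\|^2=\|u_k\|^2+2\nu_k-1,$$
*where the iteration is run in the limit geometry. The same holds for the variants of (1) considered below.*

## 4 Theoretical Analysis and Algorithm

We first solve the single-source case, then treat arbitrary sources, and finally modify the algorithm.

### 4.1 Single-Source Transfer Learning

To compare strategies, replace $S(u_k)$ in (1) by $S(\beta u_k)$, where $\beta\in[0,1]$. The static strategy has $\beta=0$ and the dynamic strategy has $\beta=1$. Write $\rho=\rho_1$ and $\tau=\|\mu_1\|^2$, which is the quantity $N_0t$ of [1].

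**Theorem 4** (proved in Appendix B.2). *Let $K=1$ and $D=1+\tau+1/\rho$. In the limit geometry, the source share $1-\nu_k$ increases to a limit $\omega$, and $R_k^\infty\to1-2\omega+D\omega^2$. The limit $\omega$ is the smaller of $\rho/(1+\rho)$ and the least root in $[0,1]$, if there is one, of*
$$2D\omega(1-\beta\omega)^2=1 .$$
*For the dynamic strategy there are two cases.*

- ***Case 1*** *($D<27/8$). The transfer quantity converges to $N_1$.*
- ***Case 2*** *($D\ge27/8$). The limiting quantity is at most $N_0/2$, and the limiting risk ratio is below one.*

*The supremum of its limiting risk ratio over $\tau$ and $\rho$ is $19/8$.*

For a very large source, the formula of [1] recommends all samples when $\tau\le1/2$. The dynamic strategy takes all samples whenever $\tau<19/8$, although this is harmful once $\tau>1$. For example, $\rho=20$ and $\tau=2.3$ give a limiting risk ratio of $2.13$.

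### 4.2 Multi-Source Transfer Learning

The criterion $F_{u_k}$ changes at every step. Nevertheless, one fixed function governs the whole trajectory.

**Theorem 5** (proved in Appendix B.3). *Define*
$$G(p,v)=e^{2v}\|p\|^2-\int_v^1\frac{e^{2z}}{z}\,dz .$$
*For every data set and every $\eta\in(0,1]$:*

1. *Each step of (1) strictly decreases $G$, unless the state is a fixed point.*
2. *The fixed points are exactly the first-order stationary points of $G$ on $\mathcal C$.*
3. *There are finitely many fixed points, and the iterates converge to one of them.*

When the target share is small, $G$ is approximately
$$\|p\|^2-\log\frac{N_0+\sum_in_i}{N_0}+\text{constant}.$$
The loop thus accepts the same increase in squared displacement for every doubling of the training set, although the variance saved by a doubling tends to zero. Our main result quantifies the consequence.

**Theorem 6** (proved in Appendices B.4 and B.5). *There is an absolute constant $C$ with the following property. Let $M\ge2$, $\eta\in(0,1]$, $T=k\eta\ge2$, and*
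$$\Lambda=\log\min\{M,\;T\log T\}.$$

*(a) For every data set, $\|u_k\|^2\le\Lambda+C$. Hence $R_k\le(1+\sqrt{\Lambda+C})^2$ in every dimension, and $R_k^\infty\le\Lambda+C+1$.*

*(b) There is a configuration of at most $M-1$ sources for which $R_k^\infty\ge\Lambda-C$. Each source has exactly $N_0$ samples, and all parameters lie on one line.*

In particular, with at most $K$ sources of the same size as the target, the worst-case risk ratio at convergence is $\log K+O(1)$. The optimal fixed quantities always have ratio at most one.

It was shown in [2] that optimally chosen weights make it unnecessary to discard samples. One might therefore attribute Theorem 6 to the use of quantities. To test this, allow all shares $w_i\ge0$ with $v\ge0$. Let $S(u)$ minimize the corresponding plug-in risk of weighted pooling,
$$v^2+\sum_i\frac{w_i^2}{\rho_i}+\Big\|\sum_iw_i(y_i-u)\Big\|^2 . \tag{2}$$
We call the resulting iteration (1) *dynamic weighting*.

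**Theorem 7** (proved in Appendix B.6). *Under dynamic weighting, $\|u_k\|^2\le\log(4M)$ for every data set and all $k,\eta$. Hence $R_k^\infty\le\log(4M)+1$. Conversely, as $M\to\infty$, there are configurations with total size at most $MN_0$ such that, for every $\eta\in(0,1]$,*
$$\liminf_{k\to\infty}R_k^\infty\ge\log M-O(\log\log M).$$
*In these configurations every fixed point has risk this large, so changing the initial model does not help.*

### 4.3 Practical Algorithm

Feedback also has a benefit. The static strategy mistakes the estimation noise of the target for source bias, so it underuses good sources. Keeping half of the feedback retains much of this benefit.

**Algorithm 1: Midpoint strategy**

1. Fit and store the target-only model $\hat\theta_0$, and set $\theta\leftarrow\hat\theta_0$.
2. Compute the quantities or weights with $(\theta+\hat\theta_0)/2$ in place of the target parameter.
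3. Update $\theta$ on the resulting pooled loss, and return to step 2.

This is (1) with $S(u_k/2)$ in place of $S(u_k)$.

**Theorem 8** (proved in Appendix B.7). *For quantities or weights, all source parameters and sizes, and all $k$ and $\eta\in(0,1]$, the midpoint strategy satisfies*
$$R_k\le1+7\sqrt{K/d},\qquad R_k^\infty\le1 .$$

By Theorem 4, the midpoint strategy pools a single source completely when $D<27/16$. If $\rho>16/3$, this covers the whole range $\tau\le1/2$ in which [1] recommends complete pooling at every source size.

**Table 2: Limiting risk ratios from Theorem 4, as $\rho\to\infty$.**

| Strategy | $\tau=0$ | $\tau=1/2$ | $\tau=2$ | $\tau=3$ |
|---|---|---|---|---|
| Static | 0.25 | 0.50 | 0.75 | 0.81 |
| Dynamic | 0 | 0.50 | 2.00 | 0.76 |
| Midpoint | 0 | 0.50 | 0.71 | 0.79 |

## 5 Conclusion

Recomputing optimal transfer quantities from the current model is a descent method for an objective different from the K-L risk. That objective explains both why the loop converges and why its worst-case negative transfer is logarithmic. Source weights suffer from the same effect. In both cases, the midpoint strategy removes it in the high-dimensional limit.

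## Appendix A. Extended Related Work

Hemmerle [4] solved the iterated ridge rule of [3] and found a threshold below which a coefficient collapses to zero. Theorem 4 is an analogue for transfer quantities. The first step in the proof of Theorem 7 majorizes a logarithm by its tangent, a standard device in majorization–minimization [6]. The distinction between stable points of retraining and optimal points is also central to performative prediction [7].

Shrinkage estimators that dominate the target-only estimator are known [8, 9], and [9] also analyzes a sequential multi-source procedure under a separation condition. Theorem 8 does not improve on exact dominance. Its content is a guarantee for this feedback loop that is uniform in training time and source geometry. The adaptation costs studied in [10] are statistical limits, whereas the logarithm in Theorem 6 is caused by the algorithm.

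## Appendix B. Proofs

### B.1 Proofs of Lemma 1, Proposition 2 and Lemma 3

**Lemma 1.** The criterion is convex, and it is strictly convex in the residual $r=p-(1-v)u$. All minimizers therefore have the same $r$, hence the same $v$, and hence the same $p$. The minimizer satisfies
$$v'-v+2r\cdot\big(p'-(1-v')u-r\big)\ge0\qquad\text{for all }(p',v')\in\mathcal C. \tag{3}$$
Also $\|r\|^2\le\min F_u\le F_u(0,1)=1$.

Now let $(p',v')=S(u')$ have residual $r'$, and put $a=\|u'-u\|$. The function $u\mapsto\sqrt{\min F_u}$ is 1-Lipschitz and at most one. Since $v=\min F_u-\|r\|^2$, we get $|v-v'|\le2a+2\|r-r'\|$. Adding (3) at $u$ and at $u'$ gives
$$\|r-r'\|^2\le(u'-u)\cdot\big((1-v')r-(1-v)r'\big)\le a\big(3\|r-r'\|+2a\big).$$
Thus $\|r-r'\|\le4a$ and $|v-v'|\le10a$. The bound on $p=r+(1-v)u$ follows. ∎

**Proposition 2.** The resampled pooled mean is $p(\tilde u_k)+a_k+\xi_k$. The rounding error satisfies $\|a_k\|\le2K\max_i\|y_i\|/N_0$, and the $\xi_k$ are martingale differences given the data.

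Let $s_i^2$ be the empirical variance of source $i$ in our norm, so that $\mathbb Es_i^2\le N_0$. The conditional variance of $\xi_k$ is at most $\sum_is_i^2/N_0$. Doob's inequality gives
$$\mathbb E\max_{k\le T/\eta}\Big\|\eta\sum_{j<k}\xi_j\Big\|^2\le4\eta TK .$$
Finally, $\|u_k\|\le\max_i\|y_i\|$, and the law of this maximum does not depend on $N_0$. Lemma 1 and the discrete Gronwall inequality give the claim. ∎

**Lemma 3.** The Gram matrix of $(\varepsilon,y_1,\dots,y_K)$ converges in probability to that of the limit geometry. There the $y_i$ are linearly independent, so the minimizing shares are unique. By compactness and induction on $k$, the shares in $u_k$ are continuous in the Gram matrix at its limit. Hence the loss converges in probability.

The loss is uniformly integrable because $\|u_k\|\le\max_i\|y_i\|$. In the limit geometry $u_k\cdot\varepsilon=1-\nu_k$, which gives the formula. The same argument applies to $S(\beta u_k)$ and to (2). ∎

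### B.2 Proof of Theorem 4

In the limit geometry $\|y_1\|^2=D$. If the current source share is $\omega$, the criterion is $1-w+Dw^2(1-\beta\omega)^2$. Its minimizer is
$$\Phi(\omega)=\min\Big\{\frac{\rho}{1+\rho},\ \frac1{2D(1-\beta\omega)^2}\Big\}.$$
The map $\omega\mapsto(1-\eta)\omega+\eta\Phi(\omega)$ is continuous and nondecreasing. Its iterates from zero therefore increase to the least fixed point of $\Phi$, and Lemma 3 gives the risk.

Let $\beta=1$. On $[0,1]$, the function $2D\omega(1-\omega)^2$ has maximum $8D/27$, attained at $\omega=1/3$. In Case 2 we thus have $0<\omega\le1/3$ and $D\omega\le9/8$, so the risk ratio is below one.

In Case 1 there is no root. By convexity in $\omega$, the risk ratio is at most $\max\{1,D-1\}<19/8$. It approaches $19/8$ as $\rho\to\infty$ and $D\uparrow27/8$. ∎

### B.3 Proof of Theorem 5

Fix $(u,\nu)\in\mathcal C$ and let $(p,v)=S(u)$. For $s\in[0,1]$, put
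$$\Delta=p-u,\quad \delta=\nu-v,\quad b=\Delta-\delta u,\quad u_s=u+s\Delta,\quad \nu_s=\nu-s\delta .$$
Then $F_u(u_s,\nu_s)=\nu-s\delta+\|\nu u+sb\|^2$. This is minimized on $[0,1]$ at $s=1$, so
$$\sigma:=\delta-2\nu\,u\cdot b-2\|b\|^2\ge0. \tag{4}$$

Write $\dot G=\frac{d}{ds}G(u_s,\nu_s)$. Differentiation gives
$$e^{-2\nu_s}\dot G=2(u+s\Delta)\cdot(b-s\delta\Delta)-\delta/\nu_s .$$
Substitute $\delta u=\Delta-b$, eliminate $u\cdot b$ using (4), and use $1/\nu_s=1/\nu+s\delta/(\nu\nu_s)$. Completing the square yields the identity
$$-e^{-2\nu_s}\dot G=\frac{\sigma}{\nu}+\frac{2\|b-s\nu\Delta\|^2}{\nu}+2s(1-sv)\|\Delta\|^2+\frac{s\delta^2}{\nu\nu_s}. \tag{5}$$
Every term is nonnegative. For $0<s<1$, the sum is positive unless $\Delta=0$ and $\delta=0$. Thus $G$ decreases along the entire segment, which proves part 1.

At the point $(u,\nu)$, direct calculation gives $\nabla G=(e^{2\nu}/\nu)\nabla F_u$. Since $F_u$ is convex, part 2 follows.

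A fixed point is therefore a critical point of $G$ on the affine hull of some face of $\mathcal C$. In particular, $p$ is the point of least norm in the slice of that hull at height $v$. If $v$ is constant on the face, this determines the point. Otherwise the point of least norm is affine in $v$, so its squared norm is a polynomial $Q(v)$. Criticality then requires
$$v\big(Q'(v)+2Q(v)\big)+1=0,$$
which has finitely many solutions. Hence there are finitely many fixed points.

By compactness, continuity of the update, and part 1, every limit point of the iterates is fixed. The increments consequently tend to zero. A bounded sequence with vanishing increments and finitely many limit points converges. ∎

### B.4 Proof of Theorem 6(a)

**The bound in $M$.** Let $c_0=\int_0^1(e^{2z}-1)z^{-1}dz$, which lies in $(3,4)$. Then
$$G(p,v)=e^{2v}\|p\|^2+\log v-c_0+\int_0^v\frac{e^{2z}-1}{z}\,dz. \tag{6}$$
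Since $G\le G(0,1)=0$ along the trajectory,
$$\|u_k\|^2\le c_0+\log(1/\nu_k)\le c_0+\log M,\qquad \nu_k\|u_k\|^2\le4. \tag{7}$$

**The bound in $T$.** Within one step, put $P=e^{\nu_s}u_s$ and $\chi=b-s\nu\Delta$. Then $\dot P=e^{\nu_s}(\chi+sv\Delta)$. We claim that
$$\|\dot P\|^2/\nu_s\le-20\,\dot G\qquad\text{whenever }\nu_s\le1/2. \tag{8}$$

Since $sv\le\nu_s\le1/2$, we have $\|sv\Delta\|^2/\nu_s\le2s(1-sv)\|\Delta\|^2$. If $\delta\le\nu/2$, we also have $\|\chi\|^2/\nu_s\le2\|\chi\|^2/\nu$.

If $\delta>\nu/2$, then (4) and (7) give $\|b\|^2\le\delta+\nu^2\|u\|^2\le5\nu$ and $\|\delta u\|^2\le4\nu$. The vector $\chi=(1-s\nu)b-s\nu\delta u$ is a convex combination of $b$ and $-\delta u$, so $\|\chi\|^2\le10\delta$. Consequently
$$\frac{\|\chi\|^2}{\nu_s}\le\frac{\|\chi\|^2}{\nu}+\frac{10s\delta^2}{\nu\nu_s}.$$
Comparison with (5) proves (8) in both cases.

Join the segments $s\in[0,\eta]$ into a path of duration $T$. By (6), $e^{\|P\|^2}\le e^{G+c_0}/\nu_s$. In particular, $\|P\|\ge3$ implies $\nu_s\le1/2$. Hence
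$$\int_{\{\|P\|\ge3\}}e^{\|P\|^2}\|\dot P\|^2\le20e^{c_0}\int(-\dot G)e^G\le20e^{c_0}.$$

Suppose the final value of $\|P\|$ is $a\ge4$. The Cauchy–Schwarz inequality gives
$$\frac{e^{a^2/2-1}}{a}\le\int_3^ae^{z^2/2}dz\le\sqrt{20e^{c_0}T}.$$
Thus $e^{a^2}\le C'Ta^2$ for an absolute constant $C'$. Since $a^2\le e^{a^2/2}$, this first gives $a^2\le2\log(C'T)$, and then $a^2\le\log(T\log T)+O(1)$.

As $\|u_k\|\le\|P\|$, the bound on $u_k$ follows. The risk bounds follow from $\mathbb E\|\varepsilon\|^2=1$ and Lemma 3. ∎

### B.5 Proof of Theorem 6(b)

We arrange the sources so that $G$ can fall by only a constant in total. Some step must then be almost stationary. We show that this can happen only far from the target, and that the model cannot return afterwards.

We choose a large absolute integer $m_0$, then a large constant $C_1$, and then take $K$ large. The notation $o(1)$ refers to $K\to\infty$ and is uniform in $\eta$ and $k$.

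**Step 1: the sources.** For $x\in[0,L]$, define
$$g(x)=Le^{-L(L-x)/2},\qquad \psi(x)=\log m_0+\int_0^x\big(2e^{-z}+g(z)\big)dz,\qquad \phi(x)=x^2+\psi(x).$$
Choose $L$ so that $\phi(L)=\log(K+1)$. Since $0\le\psi\le\log m_0+4$, we have $L^2=\log K+O(1)$.

Convexity of $g$ gives $g(x)\le x+g(0)\le x+1$. Hence $2\le\phi'\le3(x+1)$. Moreover,
$$0\le\phi''\le2+Lg/2\le4+4xg\le(\phi')^2 .$$
The third inequality is immediate for $x\ge L/8$. For $x<L/8$, use $Lg/2\le\frac12L^2e^{-7L^2/16}<1$. Thus $\phi$ is convex, and $f=e^{-\phi}$ is convex and decreasing.

Extend $f^{-1}$ by zero on $[1/m_0,1]$. The extension is convex, so $Z(m)=mf^{-1}(1/m)$ is convex and nondecreasing on $[1,K+1]$. For a unit vector $\mathbf e$, set
$$\rho_j=1,\qquad \mu_j=\big(Z(j+1)-Z(j)\big)\mathbf e,\qquad j=1,\dots,K.$$

In the limit geometry, every $(p,v)\in\mathcal C$ has an orthogonal decomposition
$$p=x\mathbf e+(1-v)\varepsilon+\zeta,\qquad x\ge0,\qquad \|\zeta\|^2=\sum_jw_j^2\le v(1-v).$$
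For an integer $m\in[m_0,K+1]$, using exactly the first $m-1$ sources gives a point with $v=1/m=f(x)$. We call these points *test points*.

For a given total quantity, $x$ is smallest when the sources are filled in order. The piecewise linear interpolant of $Z$ lies above $Z$, so $x\ge f^{-1}(v)$. Writing $\bar x=\min(x,L)$, we obtain $v\ge f(\bar x)$ throughout $\mathcal C$. The integral in (6) is at least $2v$, so
$$G(p,v)\ge x^2+1+\log v-c_0\ge1-c_0-\psi(\bar x). \tag{9}$$

**Step 2: an almost stationary step.** Assume
$$T\ge C_1e^{L^2}/L^2. \tag{10}$$
For $s\le1/2$, identity (5) and the inequality $\|b\|^2\le2\|b-s\nu\Delta\|^2+2s^2\nu^2\|\Delta\|^2$ give $-\dot G\ge(\sigma+\|b\|^2)/\nu$. Each step therefore lowers $G$ by at least $\eta(\sigma+\|b\|^2)/(2\nu)$.

By (9), the total decrease is at most $\log m_0+7$. Thus one of the first $k$ steps satisfies
$$\sigma+\|b\|^2\le\gamma\nu,\qquad \gamma=2(\log m_0+7)/T .$$
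Fix this step. Let $(u,\nu)$ be its state, let $(p,v)=S(u)$, and put $x=p\cdot\mathbf e$.

Equations (4) and (7) give $|\delta|\le6\sqrt\gamma\,\nu$ and $\|\Delta\|\le13\sqrt{\gamma\nu}$. In particular $\nu/v=1+o(1)$, and $B:=\|\Delta\|/v$ satisfies $vB^2\le338\gamma$. We also have $1/v\le m_0e^{4+\bar x^2}$ and $g(\bar x)^2\ge L^2e^{\bar x^2-L^2}$. For $C_1$ large enough, it follows that
$$B\le g(\bar x)/4,\qquad \sqrt v\,B\le Le^{-L^2/2}. \tag{11}$$
Finally, $G(p,v)\le0$ by (5), so (9) gives
$$v\le e^{3-x^2}. \tag{12}$$

**Step 3: comparison with test points.** Let $(p',v')$ be a test point with $v'\le v$ and components $x',\zeta'$. Put $\lambda=r/v$, where $r=p-(1-v)u$. Then $\|\lambda-p\|\le B$ and $\|\lambda-u\|=B$. The latter implies $\lambda\cdot u\ge-B^2/4$. Dividing (3) by $v$ gives
$$1-\frac{v'}v\le2\lambda\cdot(p'-p)-2(v-v')\lambda\cdot u\le2p\cdot(p'-p)+2B\|p'-p\|+\frac{vB^2}2 .$$

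We have $\zeta\cdot(\zeta'-\zeta)\le\|\zeta'\|^2/4\le v'/4$. Since $\zeta\cdot\zeta'\ge0$, we also have $\|p'-p\|\le|x'-x|+\sqrt{2v}$. Using (11), we obtain
$$1-\frac{v'}v\le2x(x'-x)+2B|x'-x|+2v(1-v)+\frac{v'}2+4Le^{-L^2/2}. \tag{13}$$

If $v\ge1/m_0$, take $x'=0$ and $v'=1/m_0$. Since $B\le(x+g(0))/4$, the right side is at most $\frac12+\frac1{2m_0}+o(1)\le\frac34$. In all cases, therefore,
$$v\le4/m_0. \tag{14}$$

**Step 4: this step is far from the target.** Suppose $x\le L-1/(10L)$. Evaluate $\phi'$ and $\psi'$ at $x$, and put $h_0=\psi'/(10(\phi')^2)$.

We have $x+h_0\le L$, because $h_0\le1/(10L)$ if $x\ge L/2$, and $h_0\le1/20$ otherwise. Also
$$\frac{\psi'}{\phi'}\ge\frac1{1+xe^x}\ge e^{-2x}.$$
For $m_0$ large, this gives
$$e^{\phi(x+h_0)}-e^{\phi(x+h_0/2)}\ge h_0e^{\phi(x)}\ge\frac{m_0e^{x^2-2x}}{30(x+1)}\ge1 .$$
Hence there is a test point with $x'=x+h$ for some $h\in[h_0/2,h_0]$.

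Convexity of $\phi$ and $v\ge f(x)$ imply $1-v'/v\ge h\phi'-h^2(\phi')^2/2$. By (11), $2B\le\psi'/2$. Substitution in (13) yields
$$\frac{e^{-4x}}{45}\le h\Big(\psi'-2B-\frac{h(\phi')^2}2\Big)\le3v+4Le^{-L^2/2}.$$
For large $L$, this forces $v\ge e^{-4x}/150$. But the geometric mean of (12) and (14) gives $v\le2m_0^{-1/2}e^{10-4x}$. These bounds contradict each other when $m_0$ is large. Therefore $x>L-1/(10L)$.

**Step 5: the model cannot return.** Apply (13) to the test point $x'=L$, $v'=f(L)$. The left side is nonnegative, $B\le L/4$, and $v=o(1)$ by (12).

If $x\le L$, the right side is at most $\frac14+o(1)$. If $x>L$, it is at most $-\frac34(x^2-L^2)+o(1)$. In both cases,
$$v\le\tfrac32f(L),\qquad x^2\le L^2+o(1).$$
By Step 2, $\|u\|^2\le L^2+1+o(1)$ and $\nu\le(\frac32+o(1))f(L)$. Equation (6) now gives $G(u,\nu)\le2-c_0-\psi(L)$.

Let $x_k=u_k\cdot\mathbf e$ at the final time. Monotonicity of $G$ and (9) imply
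$$1\ge\psi(L)-\psi(\bar x_k)\ge2\big(1-e^{-L(L-\bar x_k)/2}\big).$$
Thus $x_k\ge L-(2\log2)/L$, and
$$R_k^\infty\ge x_k^2\ge L^2-3=\log K-O(1).$$

To finish, take $K+1=\lfloor\min\{M,T\log T\}/C_1\rfloor$. When this is large, $e^{L^2}/L^2\le(K+1)/\log(K+1)\le T/C_1$, so (10) holds. When it is bounded, $\Lambda$ is bounded, and the claim holds after increasing $C$. ∎

### B.6 Proof of Theorem 7

**Descent and upper bound.** For a probability vector $\alpha$, write
$$y_\alpha=\sum_i\alpha_iy_i,\qquad \mu_\alpha=\sum_i\alpha_i\mu_i,\qquad V(\alpha)=\sum_i\alpha_i^2/\rho_i\ge1/M .$$
Put $t(u)=\min_\alpha\{V(\alpha)+\|y_\alpha-u\|^2\}$. The minimizing $\alpha$ is unique and continuous in $u$. Writing $w=(1-v)\alpha$ in (2) shows that
$$v(u)=\frac t{1+t},\qquad p(u)=\frac{y_\alpha}{1+t}.$$

Let $H(u)=\|u\|^2+\log t(u)$. With $\alpha$ and $t$ taken at $u$, concavity of the logarithm gives
$$H(u')\le\|u'\|^2+\log t+\frac{V(\alpha)+\|y_\alpha-u'\|^2-t}{t},$$
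with equality at $u'=u$. The right side is a quadratic with leading coefficient above one, minimized at $p(u)$. Hence
$$H(u_{k+1})\le H(u_k)-\eta\|p(u_k)-u_k\|^2 .$$
From any initial model, the iterates are therefore bounded and all their limit points are fixed points.

Now start at $u_0=0$. If $t(0)\le4$, descent gives $\|u_k\|^2\le\log(4M)$. If $t(0)>4$, then $t\ge1$ on the unit ball, because $\sqrt t$ is 1-Lipschitz. On that ball $\|p(u)\|\le(1+\sqrt t)/(1+t)\le1$, so the iterates stay in it. This proves the upper bound.

**Lower bound.** Take a large integer $U$. Put $h=1/U$, $K=U^2+1$ and $A=(1-h-2h^2)^{-1}$. With orthonormal vectors $\mathbf e_l$, set
$$\rho_i=U^2A^{i-1},\qquad \mu_i=\sqrt h\sum_{l=2}^i\mathbf e_l .$$
Then $\log(1+\sum_i\rho_i)=U+O(\log U)$.

Consider any fixed point $u$ in the limit geometry, and write $V=V(\alpha)$. We have $y_\alpha-u=vy_\alpha$. The first-order conditions for $\alpha$ are thus also those of the convex function $\alpha'\mapsto V(\alpha')+v\|y_{\alpha'}\|^2$. Since $\|y_{\alpha'}\|^2=1+V(\alpha')+\|\mu_{\alpha'}\|^2$, the vector $\alpha$ minimizes
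$$(1+v)V(\alpha')+v\|\mu_{\alpha'}\|^2. \tag{15}$$

Comparison with the first source alone gives $V\le h^2$ and $v\|\mu_\alpha\|^2\le2h^2$. The identity $t=V+v^2\|y_\alpha\|^2$ can be written as $V=t(1-\kappa)$, where
$$\kappa=v(1-v)\|y_\alpha\|^2\le v(1-v)(1+h^2)+2h^2\le\tfrac12 .$$
It follows in turn that $v\le t\le2h^2$, that $\kappa\le6h^2$, and that $v\le(1+h)V$.

Next let $\alpha'$ move the mass at each $i<K$ to $i+1$, leaving the mass at $K$ in place. Then $V(\alpha')\le V/A+1/\rho_K$. With the tail sums $a_l=\sum_{i\ge l}\alpha_i$, we have
$$\|\mu_\alpha\|^2=h\sum_{l=2}^Ka_l^2,\qquad \|\mu_{\alpha'}\|^2=h\sum_{l=1}^{K-1}a_l^2\le\|\mu_\alpha\|^2+h .$$
Optimality in (15) gives
$$(h+2h^2)V-1/\rho_K\le vh\le(h+h^2)V,$$
so $V\le U^2/\rho_K$. By the Cauchy–Schwarz inequality and $A\ge e^h$,
$$(1-a_l)^2\le V\sum_{i<l}\rho_i\le U^3e^{-(K-l)/U}.$$
Thus $a_l\ge1-1/U$ whenever $l\le K-5U\log U$. Consequently
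$$\|u-\varepsilon\|^2\ge(1-v)^2\|\mu_\alpha\|^2\ge U-O(\log U).$$
Choosing $U=\log M-O(\log\log M)$ so that $1+\sum_i\rho_i\le M$ completes the proof. ∎

### B.7 Proof of Theorem 8

We show that the convex set $\{\|u\|^2\le2(1-\nu)\}$ is invariant. It contains the initial state.

Take a state in this set, so that $\|u/2\|\le1/\sqrt2$. Let $(p,v)=S(u/2)$, $w=1-v$ and $r=p-wu/2$. For quantities, (3) at the point $(0,1)$ gives $\|r\|^2\le w/2$. Hence
$$\|p\|\le\sqrt{w/2}+w/\sqrt2\le\sqrt{2w}.$$
For weights, $\|r\|^2\le w^2t=vw$. Hence
$$\|p\|\le\sqrt w\,\big(\sqrt v+\sqrt{w/2}\big)\le\sqrt{3w/2}.$$
In both cases $(p,v)$ lies in the set, and so does the next state. Lemma 3 now gives $R_k^\infty\le1$.

For finite $d$, let $\Pi$ be the orthogonal projection onto the span of the vectors $\mu_i+\zeta_i$. It is independent of $\varepsilon$, and $u_k-(1-\nu_k)\varepsilon$ lies in its range. Therefore
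$$\varepsilon\cdot u_k=(1-\nu_k)\big(\|\varepsilon\|^2-\|\Pi\varepsilon\|^2\big)+\Pi\varepsilon\cdot u_k .$$
Combining this with $\|u_k\|^2\le2(1-\nu_k)$ gives
$$\|u_k-\varepsilon\|^2\le\|\varepsilon\|^2+2\big(1-\|\varepsilon\|^2\big)_++2\|\Pi\varepsilon\|^2+2\sqrt2\,\|\Pi\varepsilon\| .$$
Here $\|\varepsilon\|^2$ has mean $1$ and variance $2/d$, and $\mathbb E\|\Pi\varepsilon\|^2\le\min\{1,K/d\}$. Taking expectations,
$$R_k\le1+(2+3\sqrt2)\sqrt{K/d}\le1+7\sqrt{K/d}.\qquad\blacksquare$$

## Appendix C. Limitations

- **Model.** The results concern the Gaussian location model with the true Fisher information. They do not cover neural networks or the empirical Fisher approximation used in the implementation of [1].
- **Resampling.** Iteration (1) averages over subsamples. Proposition 2 justifies this for small steps and a fixed training time. Resampling noise at large step sizes is not analyzed. Dynamic weighting involves no resampling.
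- **Lower bounds.** These take $d\to\infty$ first. The constant in Theorem 6(b) is large and has not been optimized, so that result gives a growth law and not a numerical prediction for a particular benchmark.
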